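# A Polynomial-Time Reduction for the Sparse Nonlinear Vertical Complementarity Problem Associated with *P*-Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that reduces a class of nonlinear vertical complementarity problems to polynomially many linear complementarity problems with *P*-matrices. The functions are accessed only through approximate evaluation and need not be smooth, convex or monotone. We assume that the slopes of each function lie in the convex hull of given rows of a vertical block *P*-matrix, and that these rows span an affine space of dimension at most a fixed number $d$. For accuracy $\varepsilon$, the number and size of the linear problems, and all other work, are polynomial in the input length and $\log(1/\varepsilon)$. The reduction extends to infinite families of linear rows indexed by convex bodies of fixed dimension, given separation oracles, interior balls and a positive lower bound on the principal minors.

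**Keywords:** Complementarity Problems, *P*-Matrix, Nonlinear Equations, Polynomial-Time Reduction, Semi-Infinite Problems

## 1. Introduction

Let $N$ be an $m\times n$ matrix whose rows are divided into $n$ blocks of sizes $m_1,\dots,m_n$, and let $q\in\mathbb R^m$. The vertical generalized linear complementarity problem asks for $w$ and $z$ with

$$w=Nz+q,\qquad w\ge0,\quad z\ge0,\qquad z_j\prod_{i=1}^{m_j}w^j_i=0\quad(j=1,\dots,n).\tag{1}$$

When every $m_j=1$, this is the ordinary linear complementarity problem (LCP). The nonlinear vertical problem replaces $Nz+q$ by a mapping $g:\mathbb R^n\to\mathbb R^m$:

$$w=g(z),\qquad w\ge0,\quad z\ge0,\qquad z_j\prod_{i=1}^{m_j}w^j_i=0\quad(j=1,\dots,n).\tag{2}$$

Cottle and Dantzig [1] introduced problem (1). Its solution exists and is unique when $N$ is a vertical block *P*-matrix [2]. Ebiefung, Habetler, Kostreva and Szanc [3] showed that Murty's least-index method [4] extends to this case and is finite even under degeneracy. Borzechowski et al. [5] reduced this case in polynomial time to the LCP with a square *P*-matrix, which we call the *P*-LCP. Whether the *P*-LCP can be solved in polynomial time is open; see [6].

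The engineering application that motivates [3], Oh's model of mixed lubrication [7], is nonlinear. So are the resistive networks of Sandberg and Willson [8]. This raises the question of how much harder (2) is than (1). The direct method of Habetler and Kostreva [9] for nonlinear problems requires a nonlinear system to be solved at each step. Newton and smoothing methods [10] converge under assumptions of *P*-type, but those results give no polynomial bound. Replacing $g$ by a uniformly accurate piecewise linear function gives a linear problem whose size is in general exponential in the number of digits required.

Stronger results are known when there is additional structure. Hochbaum and Shanthikumar [11] reduced separable convex minimization to a short sequence of linear programs. For contractions in the maximum norm, polynomial query bounds [12] and quasi-polynomial algorithms [13] are available. Polynomial-time algorithms for maximum-norm and $\ell_1$ contractions have recently been announced; see [14] and its references. The problem ARRIVAL, which is built from one explicit staircase function, has been reduced to the *P*-LCP [15] and solved in polynomial time [16]. A general *P*-matrix supplies neither a convex objective nor a contraction. We know of no earlier polynomial reduction of (2) to the *P*-LCP, even when $g$ is a *P*-matrix plus arbitrary nondecreasing Lipschitz functions of one variable.

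In this paper we give such a reduction (Theorem 6). The slopes of each $g^j_i$ are assumed to lie in the convex hull of finitely many given rows, of affine dimension at most a fixed $d$, and all these rows together must form a vertical block *P*-matrix. This covers every problem in which each function involves boundedly many variables and a given interval enclosure of the Jacobian consists of vertical block *P*-matrices. The class contains the *P*-LCP, so the two are polynomial-time equivalent.

We also obtain three extensions.

- The reduction applies to compositions of such functions, provided all chain-rule Jacobians have positive determinant (Corollary 7).
- For a *P*-matrix of handicap $\kappa$ plus nondecreasing Lipschitz functions of one variable, the whole problem is solved in time polynomial in the input length, $\kappa$ and $\log(1/\varepsilon)$ (Corollary 8).
- The reduction applies to infinite families of linear rows with parameter sets of fixed dimension, under the assumptions of Definition 7 (Theorem 10).

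The algorithm solves a piecewise linear model and then refines the model where its solution lies. The refinement may be far from the true solution in most coordinates, and the iterates need not improve. We prove that, until the algorithm stops, at least one refinement in each round takes place at the true solution. The algorithm never has to know which one.

Several ingredients come from earlier work. The model is the extension formula of McShane [17], and its encoding as an LCP follows [5]. Counting progress in one unidentified member of a small set is the idea of Clarkson's method [18], which was applied to (1) in [19]. The closest use of selective refinement known to us is that of Fan and Kim [16], who average the routing rules of ARRIVAL and then restore them on selected periods.

Section 2 fixes notation. Section 3 states the algorithm and proves the main theorem. Section 4 treats infinitely many rows, and Section 5 discusses the limits of the results.

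## 2. Notation and Definitions

We write $\|\cdot\|$ for the maximum norm and $e_j$ for the $j$th unit row. Elements of the sets $K$ below are row vectors, and $h_K(v)=\max_{a\in K}av$.

**Definition 1.** A *representative submatrix* of a vertical block matrix is an $n\times n$ matrix whose $j$th row is taken from the $j$th block. The block matrix is a *vertical block P-matrix* if all principal minors of all its representative submatrices are positive.

**Definition 2.** Let $K$ be a nonempty compact set of rows. A function $f:\mathbb R^n\to\mathbb R$ *has slopes in* $K$ if

$$\min_{a\in K}a(z-y)\le f(z)-f(y)\le\max_{a\in K}a(z-y)\qquad\text{for all }y,z\in\mathbb R^n.\tag{3}$$

The *dimension* of $K$ is the dimension of its affine hull.

Property (3) is preserved under finite maxima and minima. Here are three examples.

- An affine function has a slope set of dimension zero.
- If $f$ depends on $k$ variables and its partial difference quotients lie in given intervals, then $K$ can be taken to be the vertices of the corresponding box. Its dimension is at most $k$.
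- If $\phi:\mathbb R^k\to\mathbb R$ is nondecreasing and $\phi(w+t\mathbf 1)=\phi(w)+t$, then $\phi(Az+b)$ has slopes in the set of rows of $A$. The minimum in (1) is one such $\phi$.

**Definition 3.** A *vertical system* consists of disjoint nonempty finite index sets $R_1,\dots,R_n$ and, for each $r\in R=\bigcup_jR_j$, a function $g_r$ with slopes in a set $K_r$. The problem is to solve

$$F_j(z):=\min_{r\in R_j}g_r(z)=0\qquad(j=1,\dots,n).\tag{4}$$

Put $K^j=\bigcup_{r\in R_j}K_r$. The system is *regular* if every matrix whose $j$th row belongs to $K^j$, for $j=1,\dots,n$, has positive determinant.

Problem (2) is the vertical system whose $j$th block consists of $z_j,g^j_1,\dots,g^j_{m_j}$, where $z_j$ has slope set $\{e_j\}$. The determinants in Definition 3 are then principal minors of representative submatrices. Hence (2) is regular exactly when the slope sets of the functions $g^j_i$, stacked block by block, form a vertical block *P*-matrix.

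**Definition 4.** Until Section 4, the sets $K_r$ are finite, rational and given explicitly. Each has at most $p$ elements and dimension at most $d$, where $d\ge1$. The input also contains an integer $H\ge1$ bounding the absolute values of their entries, and an integer $\beta\ge H$ with $\beta\ge|g_r(0)|+1$ for all $r$. Its length is denoted by $L$.

Given rational $y$ and $\delta>0$, an *evaluation* returns a rational $\tilde g_r(y)$ of polynomial length with $|\tilde g_r(y)-g_r(y)|\le\delta$. Known affine functions are evaluated exactly.

If $D$ is a common denominator of the entries, the determinants of a regular system are at least $\gamma=D^{-n}$. We put

$$\Gamma=n!\,H^{n-1}/\gamma,\qquad Z=\Gamma\beta .$$

Both numbers have length polynomial in $L$.

**Definition 5.** Let $W_r$ be the span of the transposed differences of the rows in $K_r$. Let $d_r=\dim W_r$, and let $\pi_r$ be the orthogonal projection onto $W_r$. For $a\in K_r$ put

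$$Q_a=\{v\in W_r: av=h_{K_r}(v)\}.$$

This is a pointed polyhedral cone. A *frame* of $r$ is a basis $u_1,\dots,u_{d_r}$ of $W_r$ consisting of generators of extreme rays of a single cone $Q_a$, scaled so that $\|u_s\|=1$. The *coordinates* of the frame are the linear functions $\ell_s$ defined by

$$\pi_rv=\sum_s\ell_s(v)u_s .$$

If $d_r=0$, there is one frame, the empty one.

The cones $Q_a$ belonging to the vertices of $\operatorname{conv}K_r$ have full dimension in $W_r$ and cover $W_r$. By Carathéodory's theorem,

$$\text{every }v\in\mathbb R^n\text{ has a frame of }r\text{ in which all }\ell_s(v)\ge0.\tag{5}$$

All rows of $K_r$ agree on $W_r^\perp$. Therefore, for a frame belonging to $Q_a$,

$$h_{K_r}(v)=av\qquad\text{whenever all }\ell_s(v)\ge0.\tag{6}$$

An extreme ray is determined by $d_r-1$ tight inequalities, so each $Q_a$ has at most $p^{d-1}$ extreme rays. Thus $r$ has at most $p^{d^2}$ frames, and for fixed $d$ they can be listed in polynomial time.

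We regard coordinates of different frames, or of different indices $r$, as distinct. Their total number is

$$\nu\le|R|\,d\,p^{d^2}.$$

Finally, $B$ denotes the least power of two such that $B\ge1$ and $|\ell(z)|\le B$ for every coordinate $\ell$ and every $z$ with $\|z\|\le Z$.

## 3. The Algorithm

Let a regular system and a rational accuracy $0<\varepsilon<1$ be given. Put

$$\eta=\frac{\varepsilon}{3nH\Gamma^2},\qquad \delta=\frac{\eta}{2+2dnH}.$$

All evaluations are made to within $\delta$. Each coordinate carries a finite *grid* of real numbers. A *cell* is the open interval between two consecutive grid points, and it is *long* if its length exceeds $\delta$.

**Step 1:** Give every coordinate the grid $\{-B,0,B\}$.

**Step 2:** For each $r$, let $Y_r$ consist of all points $\sum_st_su_s$, where $(u_s)$ is a frame of $r$ and $t_s$ belongs to the grid of the coordinate $\ell_s$. In particular, $0\in Y_r$. Evaluate $g_r$ on $Y_r$ and form the *model*

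$$\hat g_r(z)=\max_{y\in Y_r}\ \min_{a\in K_r}\ \bigl[\tilde g_r(y)+a(z-y)\bigr].\tag{7}$$

**Step 3:** Find the solution $z$ of the model system

$$\min_{r\in R_j}\hat g_r(z)=0\qquad(j=1,\dots,n),\tag{8}$$

by solving the *P*-LCP of Lemma 3 below.

**Step 4:** Evaluate all $g_r$ at $z$, obtaining an approximation $\tilde F(z)$ of $F(z)$. If $\|\tilde F(z)\|\le nH\Gamma\eta+\delta$, return $z$ and stop.

**Step 5:** For every coordinate $\ell$ such that $\ell(z)$ lies in a long cell, add the midpoint of that cell to the grid of $\ell$. Go to Step 2.

One pass through Steps 2 to 5 is a *round*. Step 3 can be carried out by the least-index method of [3, 4], or by any other method for the *P*-LCP.

**Lemma 1.** Let $v\in\mathbb R^n$ and $\alpha\ge0$. Suppose that, for every $j$,

$$\min_{a\in K^j}av\le\alpha\qquad\text{and}\qquad\max_{a\in K^j}av\ge-\alpha .$$

Then $\|v\|\le\Gamma\alpha$.

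**Proof:** For each $j$ there is a row $a_j\in\operatorname{conv}K^j$ with $|a_jv|\le\alpha$. Let $A$ be the matrix with these rows. The determinant is linear in each row, so $\det A\ge\gamma$. Each cofactor of $A$ has absolute value at most $(n-1)!\,H^{n-1}$. Hence $\|v\|\le\Gamma\|Av\|\le\Gamma\alpha$. ∎

**Lemma 2.** Let $\Phi:\mathbb R^n\to\mathbb R^n$, and suppose that each $\Phi_j$ has slopes in $K^j$. Then $\Phi$ has a unique zero $z^0$, and $\|z-z^0\|\le\Gamma\|\Phi(z)\|$ for all $z$.

**Proof:** By (3) and Lemma 1,

$$\|z-y\|\le\Gamma\|\Phi(z)-\Phi(y)\|\qquad\text{for all }y,z .$$

Thus $\Phi$ is injective and, being continuous, has closed image. Its image is open by invariance of domain. So $\Phi$ is onto, and both claims follow. ∎

In particular, (4) has a unique solution, which we denote by $z^*$, and $\|z^*\|\le Z$. Lemma 2 also applies to (8). From (3) and (7) we have

$$\hat g_r(z)\le g_r(z)+\delta\qquad\text{for all }z.\tag{9}$$

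Since $0\in Y_r$, we also have $\hat g_r(0)\ge g_r(0)-\delta$. Thus $|\hat g_r(0)|\le\beta$, and the solution of (8) satisfies $\|z\|\le Z$.

**Lemma 3.** Suppose that each $\Phi_j$ is given by a binary tree. Its internal nodes are maxima and minima, and its leaves are rational affine functions with linear parts in $K^j$. Then $\Phi(z)=0$ can be converted in polynomial time into a *P*-LCP whose order is the total number of internal nodes.

**Proof:** Associate a number $t_u$ with each node $u$. At a leaf, $t_u$ is the given affine function of $z$. At each of the $n$ roots, we require $t_u=0$.

For an internal node $u$ with left child $u'$ and right child $u''$, put

$$x_u=\sigma_u(t_{u'}-t_u),\qquad y_u=\sigma_u(t_{u''}-t_u),$$

where $\sigma_u=1$ for a minimum and $\sigma_u=-1$ for a maximum. The node has its correct value exactly when $x_u\ge0$, $y_u\ge0$ and $x_uy_u=0$.

The relations $t_u=t_{u'}-\sigma_ux_u$ express each $t_u$ in terms of $x$ and the leftmost leaf below $u$. The root conditions then form a linear system for $z$, whose matrix is nonsingular by regularity. So $z$, $t$ and $y$ are affine functions of $x$. Write $y=Mx+q$. The solutions of the LCP with data $(M,q)$ correspond to the zeros of $\Phi$.

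By the theorem of Gale and Nikaido [20], $M$ is a *P*-matrix if $x_u(Mx)_u\le0$ for all $u$ implies $x=0$. Take such an $x$, and let $v$ and $\tau$ be the linear parts of $z$ and $t$ evaluated at $x$. Then

$$(\tau_{u'}-\tau_u)(\tau_{u''}-\tau_u)\le0 ,$$

so $\tau_u$ lies between the values at its children. By induction, it lies between the least and the greatest of the numbers $av$ at the leaves below $u$.

At each root $\tau$ vanishes, so Lemma 1 gives $v=0$. Then $\tau$ vanishes at all leaves, and hence at all nodes. Therefore $x=0$. ∎

The next definition is used only in the analysis, since it involves $z^*$.

**Definition 6.** The model $\hat g_r$ is *faithful at* $z$ if

$$\min_{a\in K_r}a(z-z^*)-\eta\ \le\ \hat g_r(z)-g_r(z^*)\ \le\ \max_{a\in K_r}a(z-z^*)+\eta .\tag{10}$$

A model can be faithful at $z$ even though its error at $z$ is large.

**Lemma 4.** If all models are faithful at the solution $z$ of (8), the algorithm stops in Step 4. Whenever it stops, $\|F(z)\|\le\varepsilon$ and $\|z-z^*\|\le\varepsilon$.

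**Proof:** For each $j$, the number

$$0=\min_{r\in R_j}\hat g_r(z)-\min_{r\in R_j}g_r(z^*)$$

lies between the least and the greatest of the differences $\hat g_r(z)-g_r(z^*)$, $r\in R_j$. By (10), Lemma 1 applies with $v=z-z^*$ and $\alpha=\eta$. Thus $\|z-z^*\|\le\Gamma\eta$. By (3), $\|F(z)\|\le nH\Gamma\eta$, and the test is passed.

If the test is passed, then

$$\|F(z)\|\le nH\Gamma\eta+2\delta\le3nH\Gamma\eta=\varepsilon/\Gamma\le\varepsilon .$$

Lemma 2 gives $\|z-z^*\|\le\varepsilon$. ∎

**Lemma 5.** If $\hat g_r$ is not faithful at $z$, then there is a coordinate $\ell$ of $r$ such that $\ell(z)$ and $\ell(z^*)$ lie in the same long cell.

**Proof:** Suppose that there is no such coordinate, and write $h=h_{K_r}$. The upper inequality in (10) follows from (9) and (3). We prove the lower inequality.

By (5), there is a frame $(u_s)$ of $r$ in which $\ell_s(z)\le\ell_s(z^*)$ for all $s$. For each $s$ we choose a grid point $t_s$ and a number $t_s'$ with

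$$\ell_s(z)\le t'_s\le\ell_s(z^*),\qquad|t_s-t'_s|\le\delta .$$

There are two cases.

*Case 1:* The interval $[\ell_s(z),\ell_s(z^*)]$ contains a grid point. Take this point for both $t_s$ and $t_s'$.

*Case 2:* The interval contains no grid point. Since $|\ell_s(z^*)|\le B$, it lies inside a cell, and by assumption that cell is not long. Take an endpoint of the cell for $t_s$, and put $t'_s=\ell_s(z^*)$.

Let $y=\sum_st_su_s$ and $y'=\sum_st'_su_s$. Then $y\in Y_r$ and $\|y-y'\|\le d\delta$. The vectors $y'-z$ and $z^*-y'$ have nonnegative coordinates in the chosen frame, and so does their sum. By (6),

$$h(z^*-y')+h(y'-z)=h(z^*-z).$$

The function $h$ has Lipschitz constant $nH$, so

$$h(z^*-y)+h(y-z)\le h(z^*-z)+2dnH\delta .$$

Using the term of (7) that belongs to $y$, and then (3), we obtain

$$\begin{aligned}\hat g_r(z)&\ge g_r(y)-\delta-h(y-z)\\&\ge g_r(z^*)-h(z^*-y)-h(y-z)-\delta\\&\ge g_r(z^*)-h(z^*-z)-\eta .\end{aligned}$$

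Since $-h(z^*-z)=\min_{a\in K_r}a(z-z^*)$, the model is faithful at $z$. ∎

**Theorem 6.** Let (4) be a regular system, given as in Definition 4. The algorithm returns a point $z$ with $\|z-z^*\|\le\varepsilon$ and $\|F(z)\|\le\varepsilon$ after solving at most

$$T=1+\nu\,\lceil\log_2(B/\delta)\rceil$$

*P*-LCPs, each of order at most $|R|\,p^{d^2+1}(T+2)^d$. For fixed $d$, the number and encoding length of these problems, the number of evaluations, and all other work are polynomial in $L$ and $\log(1/\varepsilon)$.

In particular, this holds for problem (2) whenever the given slope sets have dimension at most $d$ and form a vertical block *P*-matrix.

**Proof:** Consider a round in which the algorithm does not stop. By Lemma 4, some model is not faithful at $z$. By Lemma 5, there is a coordinate $\ell$ for which $\ell(z)$ and $\ell(z^*)$ lie in the same long cell. Step 5 bisects this cell. Charge the round to $\ell$.

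The number $\ell(z^*)$ does not change during the run. Either it is a grid point, and then it remains one, or it lies in a single cell. That cell has length at most $B$, never grows, and is halved in every round charged to $\ell$. Only long cells are halved. Hence at most $\lceil\log_2(B/\delta)\rceil$ rounds are charged to $\ell$, and there are at most $T$ rounds in all. Lemma 4 gives the accuracy of the output.

A grid gains at most one point in a round, so it has at most $T+2$ points. Therefore $|Y_r|\le p^{d^2}(T+2)^d$. The formulas in (8) have at most $p\sum_r|Y_r|$ leaves, and Lemma 3 gives the bound on the order.

For fixed $d$, the frames and the numbers $B$, $\Gamma$ have length polynomial in $L$. Every grid point is a dyadic rational with $O(\log(B/\delta))$ bits. The iterates $z$ determine only which midpoints are inserted, so their encoding lengths do not accumulate. All data therefore have polynomial length. ∎

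Conversely, a *P*-LCP is an instance of (2) with slope sets of dimension zero. Polynomially many digits of its rational solution determine that solution by continued fractions. So, for each fixed $d$, the problem of Theorem 6 and the *P*-LCP are equivalent under polynomial-time Turing reductions.

The bound on the dimension is needed only for the individual steps from which a function is built.

**Corollary 7.** Let $\Phi:\mathbb R^n\to\mathbb R^n$ be computed from $x_1,\dots,x_n$ by

$$x_{n+i}=f_i(x_1,\dots,x_{n+i-1})\quad(i=1,\dots,k),\qquad\Phi_j=f_{k+j}(x_1,\dots,x_{n+k}).$$

Suppose that each $f_i$ is given as in Definition 4, with a slope set of dimension at most a fixed $d$. Suppose also that, for every choice of one row from each slope set, the $n\times n$ matrix given by the chain rule has positive determinant. Then $\Phi$ has a unique zero, and it can be found to within $\varepsilon$ in polynomial time with an oracle for the *P*-LCP.

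**Proof:** Consider the $n$ equations $f_{k+j}(x)=0$, followed by the $k$ equations $x_{n+i}-f_i(x)=0$. They form a vertical system with one function in each block, and the dimensions of the slope sets are unchanged. A choice of rows gives a matrix

$$\begin{pmatrix}C&C'\\-A&I-A'\end{pmatrix}$$

with $A'$ strictly lower triangular. Its determinant equals that of $C+C'(I-A')^{-1}A$, which is the chain-rule matrix. So the system is regular, and Theorem 6 applies. ∎

For example, take $m_j=1$ and $g_j(z)=\sum_k\phi_{jk}(z_k)$. Suppose that the difference quotients of each $\phi_{jk}$ lie in a given interval, and that every matrix with entries in these intervals is a *P*-matrix. Corollary 7 applies to $\Phi_j=\min\{z_j,g_j(z)\}$ with $d=1$, although each $g_j$ may involve all the variables.

The reduction can also be combined with known algorithms for the linear problem. Put $\chi(t)=t+4\kappa\max\{t,0\}$. A matrix $M$ belongs to $P_*(\kappa)$ if

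$$\sum_j\chi\bigl(x_j(Mx)_j\bigr)\ge0\qquad\text{for all }x .$$

The least such $\kappa\ge0$ is the *handicap* of $M$. Kojima, Megiddo, Noma and Yoshise [21] proved that a rational LCP with a $P_*(\kappa)$-matrix can be solved in time polynomial in its length and $\kappa$.

**Corollary 8.** Let $M$ be a rational *P*-matrix in $P_*(\kappa)$. Let $\phi_1,\dots,\phi_n$ be nondecreasing functions with a given Lipschitz constant $\Lambda$, accessible by evaluation. Problem (2) with $m_j=1$ and $g_j(z)=(Mz)_j+\phi_j(z_j)$ can be solved to within $\varepsilon$ in time polynomial in $L$, $\kappa$ and $\log(1/\varepsilon)$. Here $\Lambda$ enters only through its encoding length.

**Proof:** Let $M_j$ be the $j$th row of $M$. The function $g_j$ has slopes in $\{M_j,M_j+\Lambda e_j\}$. Adding a nonnegative diagonal matrix to a *P*-matrix gives a *P*-matrix, so Theorem 6 applies with $d=1$. It remains to carry out Step 3 within the stated time.

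The model (7) has the form $(Mz)_j+\psi_j(z_j)$, where $\psi_j$ is an explicit nondecreasing piecewise linear function with polynomially many pieces. For each $j$, choose $0=t_0<t_1<\dots<t_k=Z+1$ so that $\psi_j$ has constant slope $c_s\ge0$ on $[t_{s-1},t_s]$. We suppress the index $j$ on these quantities. Introduce variables $x_s,\mu_s$, put $z_j=\sum_sx_s$, and impose

$$\begin{aligned}0\le x_s\ &\perp\ (Mz)_j+\psi_j(t_{s-1})+c_sx_s+\mu_s\ge0,\\0\le\mu_s\ &\perp\ t_s-t_{s-1}-x_s\ge0 .\end{aligned}\tag{11}$$

This is an LCP. The solution of (8) gives a solution of (11): fill the intervals in order up to $z_j$, put $\mu_s=\psi_j(z_j)-\psi_j(t_s)$ on the full intervals, and put $\mu_s=0$ on the others.

Conversely, take a solution of (11), and put $w_j=(Mz)_j+\psi_j(z_j)$. If $z_j>0$, let $s$ be the last index with $x_s>0$. Then $z_j\le t_{s-1}+x_s$, and (11) gives $w_j\le0$. If $z_j<Z+1$, let $s$ be the first index with $x_s<t_s-t_{s-1}$. Then $z_j\ge t_{s-1}+x_s$ and $\mu_s=0$, so $w_j\ge0$. Hence $z$ solves

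$$\min\bigl\{z_j,\ \max\{z_j-Z-1,\ w_j\}\bigr\}=0\qquad(j=1,\dots,n).$$

The solution of (8) also solves this system, because its norm is at most $Z$. By Lemma 2 the two points are equal.

Finally, multiply each variable in (11) by the linear part of its complementary expression. The products belonging to $j$ have sum

$$z_j(Mz)_j+\sum_sc_sx_s^2\ \ge\ z_j(Mz)_j .$$

The function $\chi$ is subadditive and nondecreasing. So the sum of $\chi$ over all the products is at least $\sum_j\chi(z_j(Mz)_j)\ge0$. The matrix of (11) is therefore in $P_*(\kappa)$, and [21] applies. ∎

## 4. Blocks with Infinitely Many Rows

We now allow a block to contain a continuum of linear rows. The slope sets may then be curved, so that no finite list of frames is available. We refine the space of rows instead.

**Definition 7.** A *semi-infinite component* is a function

$$g_r(z)=\min_{u\in C_r}w_r(u,z),\qquad w_r(u,z)=a_r(u)z+b_r(u).$$

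Here $a_r$ and $b_r$ are given rational affine functions of $u\in\mathbb R^d$. The set $C_r\subset\mathbb R^d$ is compact and convex. It lies in the Euclidean unit ball and contains the ball of a given rational radius $\rho>0$ about the origin. It is given by a separation oracle with answers of polynomial length.

The slope set of this component is $K_r=a_r(C_r)$. We require $H$ to bound the absolute values of $b_r$ and of the entries of $a_r$ on the unit ball. For a system with such components, the input also contains a rational $\gamma\in(0,1]$ that is a lower bound for all the determinants in Definition 3.

A semi-infinite component satisfies (3). It can be evaluated to within $\delta$ in polynomial time by the ellipsoid method [22]. Lemmas 1 to 4 do not use finiteness of the slope sets and remain valid.

We also use the following result [22, Theorem 4.6.1]. Suppose that a convex body $P\subset\mathbb R^d$ is given by a separation oracle, lies in the unit ball, and contains some ball of a given radius $\sigma$. Then one can compute in oracle-polynomial time an ellipsoid containing $P$ whose concentric copy, scaled by $1/((d+1)\sqrt d)$, is contained in $P$.

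We call the center of this ellipsoid a *deep point* of $P$. Every closed halfspace containing a deep point contains half of the smaller ellipsoid. It therefore contains at least the fraction

$$c=\tfrac12(d+1)^{-2d}$$

of the volume of $P$.

Put $\theta=\delta/(2H(nZ+1))$. Let $T$ now denote the least power of two satisfying

$$T>\nu\lceil\log_2(B/\delta)\rceil+|R|\,\frac dc\left\lceil\log_2\frac{8d^2T}{\theta\rho}\right\rceil,\tag{12}$$

and put $\sigma=\theta\rho/(4dT)$. Here $\nu$ and $B$ refer only to the components with finite slope sets. For fixed $d$, the number $T$ is polynomial in $L$ and $\log(1/\varepsilon)$.

Components with finite slope sets are treated as before. Each semi-infinite component keeps a list of hyperplanes in $\mathbb R^d$, initially empty, and Steps 2 and 5 are replaced by the following.

**Step 2′:** For each closed region of the arrangement of listed hyperplanes, run the deep-point algorithm on the intersection of that region with $C_r$, using the radius $\sigma$. Interrupt it if it exceeds its time bound. Let $Y_r$ consist of $0$ and all returned points that belong to $C_r$. Put

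$$\hat g_r(z)=\min_{u\in Y_r}w_r(u,z).$$

**Step 5′:** Round the entries of $z$ toward zero to multiples of $\delta$, obtaining $\bar z$. Round $\min_{u\in Y_r}w_r(u,\bar z)$ down to a multiple $\tau$ of $\delta$. If $w_r(\cdot,\bar z)$ is not constant, add the hyperplane $\{u:w_r(u,\bar z)=\tau\}$ to the list.

The new models have slopes in $K_r$ and satisfy $|\hat g_r(0)|\le H\le\beta$. So the solution of (8) still satisfies $\|z\|\le Z$.

**Lemma 9.** In the first $T$ rounds, a given semi-infinite component is unfaithful at the solution of (8) in at most $(d/c)\ln(2d/\sigma)$ rounds in which the algorithm does not stop.

**Proof:** Choose $u^*\in C_r$ with $g_r(z^*)=w_r(u^*,z^*)$. Let $E$ be the Euclidean ball with center $(1-\theta)u^*$ and radius $\theta\rho$. By convexity, $E\subset C_r$, and every point of $E$ is within Euclidean distance $2\theta$ of $u^*$.

For $\|z\|\le Z$, the affine function $w_r(\cdot,z)$ has absolute value at most $H(nZ+1)$ on the unit ball. The same number therefore bounds the Euclidean norm of its gradient. Hence

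$$|w_r(u,z)-w_r(u^*,z)|\le\delta\qquad(u\in E).\tag{13}$$

Since $\hat g_r\ge g_r$, the lower inequality in (10) always holds. The upper inequality holds if $\hat g_r(z)\le w_r(u^*,z)+\eta$. So in an unfaithful round,

$$\hat g_r(z)>w_r(u^*,z)+\eta .$$

The rounding in Step 5′ gives $\tau\ge\hat g_r(z)-nH\delta-\delta$. With (13), we obtain for every $u\in E$

$$w_r(u,\bar z)\le w_r(u^*,z)+\delta+nH\delta<\tau-\eta+2\delta+2nH\delta\le\tau .$$

On the other hand, $w_r(u,\bar z)\ge\tau$ for every $u\in Y_r$. Thus the round adds a hyperplane that separates $E$ from $Y_r$.

We next choose a small ball that none of the hyperplanes cuts. At most $T$ hyperplanes are listed in the first $T$ rounds. Consider the ball concentric with $E$ of radius $\rho'=\theta\rho/2$. The points within distance $\sigma$ of one hyperplane occupy at most the fraction $d\sigma/\rho'=1/(2T)$ of its volume. To see this, compare the slab with the double cone over a central section of the ball. Hence some point of this ball is farther than $\sigma$ from all the hyperplanes. The ball $E'$ of radius $\sigma$ about this point lies in $E$ and is never cut.

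At the start of each round, let $P$ be the intersection of $C_r$ with the region containing $E'$. These sets decrease from round to round. Each contains $E'$, so Step 2′ puts a deep point of $P$ into $Y_r$.

In an unfaithful round, the new hyperplane separates $E'$ from this deep point. The volume of $P$ is therefore multiplied by at most $1-c$. This volume starts at most $2^d$ and remains at least $\operatorname{vol}E'\ge(\sigma/d)^d$. The bound follows. ∎

**Theorem 10.** Fix $d$. Let each component of a regular system be either as in Definition 4 or semi-infinite as in Definition 7. The modified algorithm returns a point $z$ with $\|z-z^*\|\le\varepsilon$ and $\|F(z)\|\le\varepsilon$ after solving at most $T$ *P*-LCPs, where $T$ is defined by (12). Their encoding lengths, the number of oracle calls, and all other work are polynomial in $L$ and $\log(1/\varepsilon)$.

**Proof:** Suppose that the algorithm does not stop in its first $T$ rounds. By Lemma 4, each of these rounds has an unfaithful component.

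As in Theorem 6, components with finite slope sets account for at most $\nu\lceil\log_2(B/\delta)\rceil$ rounds. By Lemma 9, semi-infinite components account for at most $|R|(d/c)\ln(2d/\sigma)$ rounds. Since $2d/\sigma=8d^2T/(\theta\rho)$, this contradicts (12). So the algorithm stops, and Lemma 4 gives the accuracy.

An arrangement of at most $T$ hyperplanes in $\mathbb R^d$ has at most $(T+1)^d$ regions. For fixed $d$ they can be listed in polynomial time. The rounding in Step 5′ bounds the encoding length of every hyperplane by one polynomial that does not depend on the round. So the deep points, the models, and the problems of Lemma 3 all have polynomial length. ∎

## 5. Discussion and Conclusions

For slope sets of fixed dimension, the nonlinear vertical problem is no harder than the *P*-LCP, up to polynomial factors. Any polynomial algorithm for the *P*-LCP would solve all the problems of Theorems 6 and 10 in polynomial time. Conversely, a proof that one of these nonlinear classes is hard would show that the *P*-LCP is hard.

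The algorithm of Section 3 needs no derivatives, line search, starting estimate or nondegeneracy assumption. It tolerates small errors in the function values, and its stopping test certifies the accuracy of the answer. The conditioning of the problem enters the number of rounds only through a logarithm.

The results have definite limits.

- They do not give a polynomial algorithm for the *P*-LCP. If the least-index method is used in Step 3, the algorithm is finite, but that step may take exponentially many pivots.
- The degree of the polynomial bounds grows with $d$.
- The slope sets must be known, must be valid on all of $\mathbb R^n$, and must form a regular system when rows are chosen independently. This is stronger than requiring $g$ to be a *P*-function.
- Whether a particular lubrication model meets these conditions has to be checked separately.

Two questions remain open. The first is whether the bound on the dimension can be removed for general vertical block *P*-matrices. The second is whether the slope sets can be learned during the run, so that the algorithm needs only the promise that the system is regular.
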